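# Second-Order Coverage of Perturbation Intervals for Quantile Regression and Its Regularized Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation resampling is attractive for non-smooth objective functions because it requires no density estimate, but its justification there has been first order only. We find the leading coverage error of the perturbation percentile interval for a slope in quantile regression. We assume independent and identically distributed data, an intercept and a fixed number of bounded covariates, smooth weights such as the exponential, and a conditional residual density that is positive with two bounded derivatives near zero. The model may be misspecified, and every covariate may be discrete. The two-sided interval overcovers by an explicit amount of exact order $n^{-1/2}$. A correction computed from the same perturbed fits reduces the two-sided error to $O(n^{-1+\delta})$ for every $\delta>0$. It needs no smoothing, bandwidth or nested resampling, and it retains the first-order length of the Wald interval. The same conclusions hold for the nonzero coefficients of suitably tuned and initialized one-step SCAD and adaptive LASSO fits, when those coefficients are fixed in number and value.

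KEY WORDS: Coverage error; Edgeworth expansion; Misspecified model; Non-smooth objective function; Regularized estimation; Resampling methods.

## 1. INTRODUCTION

Outcomes such as drug resistance, viral load and medical cost are often skewed, and a marker may affect their upper and lower quantiles differently. Quantile regression (Koenker and Bassett 1978) describes such effects, and its coefficients remain interpretable when the linear model is only an approximation (Angrist et al. 2006). Interval estimation is harder than point estimation, however, because the asymptotic variance involves an unknown conditional density.

Jin et al. (2001) avoided this density by repeatedly minimizing a randomly weighted objective function. Minnier et al. (2010) carried the idea to regularized estimates such as the adaptive LASSO (ALASSO; Zou 2006) and one-step SCAD (Fan and Li 2001; Zou and Li 2008), allowing non-smooth losses and misspecified models. Their aim was better coverage than the normal approximation provides. Their theory establishes consistency, which cannot distinguish between the two methods. For the least squares ALASSO, higher-order accuracy was later obtained with the residual bootstrap (Chatterjee and Lahiri 2013) and with a modified perturbation scheme (Das et al. 2019). Those arguments need a smooth loss.

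Much less is known for the quantile loss. The unsmoothed residual bootstrap estimates the distribution of a median regression coefficient only at rate $n^{-1/4}$ (De Angelis et al. 1993). Intervals based on a well-tuned density estimate have two-sided coverage error of about $n^{-2/3}$ (Hall and Sheather 1988; Portnoy 2012). Even for the difference of two quantiles, the refined intervals of Goldman and Kaplan (2018) have error $O(n^{-2/3}\log n)$.

Stronger guarantees come with restrictions. Horowitz (1998) smooths the objective function, and his rate approaches $n^{-1}$ only as the assumed number of derivatives grows. Whang (2006) reaches $n^{-1}$ with a smoothed empirical likelihood for the entire coefficient vector. The exact regions of Chernozhukov et al. (2009) require a correct model and become conservative when projected on one coefficient. The sample-splitting intervals of Kuchibhotla et al. (2024) have error quadratic in the median bias, but are longer on average than Wald intervals.

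In this paper, we derive the second-order coverage of the perturbation percentile interval for the unsmoothed quantile loss. For smooth statistics, the terms of order $n^{-1/2}$ cancel between the two tails (Hall 1992). Here one term does not cancel. It arises from the nuisance coefficients and always makes the interval conservative. It can be estimated from the frequency with which residuals change sign across the perturbed fits, and removing it leaves an error of $O(n^{-1+\delta})$. To our knowledge, this rate has not previously been obtained for an interval of Wald length when nuisance coefficients are present and the density has only two derivatives. No Cramér condition is needed, so designs consisting of mutation or treatment indicators are covered.

Section 2 gives the procedures, conditions and results. Section 3 works out the comparison of two treatment arms, and Section 4 discusses limitations. All proofs are in the Appendix.

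## 2. RESAMPLING PROCEDURES

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)\in\mathbb R\times\mathbb R^d$. Fix $\tau\in(0,1)$ and put $\psi(r)=\tau-I(r<0)$ and $\rho(r)=r\psi(r)$. The target $\theta_0$ solves $E\{x\psi(y-x^{\mathsf T}\theta_0)\}=0$, and $e=y-x^{\mathsf T}\theta_0$ is the residual. We do not assume that $P(e<0\mid x)=\tau$. The coefficient of interest is $\theta_{01}$, and $x_{-1}$ denotes $x$ without its first entry.

Let $G_1,\dots,G_n$ be independent copies of a weight $G$, drawn independently of the data. The perturbed estimate $\theta^*$ is any measurable minimizer of
$$n^{-1}\sum_{i=1}^nG_i\,\rho(y_i-x_i^{\mathsf T}\theta).\tag{1}$$
We write $P^*$ and $E^*$ for probability and expectation given the data, and treat them as computed without Monte Carlo error. Let $\widehat q(u)$ be the $u$th quantile of $\theta_1^*$ under $P^*$. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The percentile interval is
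$$\mathrm{CR}^{\rm Q}=[\widehat q(\alpha/2),\ \widehat q(1-\alpha/2)].$$

### 2.1 Regularity Conditions

We assume the following for some positive constants $c_0$ and $C_0$.

**C1.** The dimension $d\ge2$ is fixed, $|x|\le C_0$, $|x_{-1}|\ge c_0$, and the eigenvalues of $E(xx^{\mathsf T})$ are at least $c_0$.

**C2.** On $[-c_0,c_0]$, the law of $e$ given $x$ has a density $f(\cdot\mid x)$. This density and its first two derivatives are bounded by $C_0$, and $f(0\mid x)\ge c_0$.

**C3.** $G>0$, $EG=\operatorname{var}G=1$, $Ee^{c_0G}<\infty$, and $|Ee^{itG}|\le(1+t^2)^{-c_0}$ for all $t$.

The bound on $|x_{-1}|$ holds whenever $x_{-1}$ contains an intercept. Let $g_3=E(G-1)^3$. The standard exponential law satisfies C3 and has $g_3=2$.

Write $f_0=f(0\mid x)$, $f_0'=f'(0\mid x)$ and $\nu=2\tau-1$. Define
$$A=E(f_0xx^{\mathsf T}),\qquad B=E\{\psi(e)^2xx^{\mathsf T}\},\qquad\Omega=A^{-1}BA^{-1},\qquad\sigma^2=\Omega_{11}.$$
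Let $b$ be the first column of $A^{-1}/\sigma$, so that $b^{\mathsf T}Bb=1$. Let $\Omega^\circ=\Omega-\Omega_{\cdot1}\Omega_{1\cdot}/\sigma^2$, the covariance of a $N(0,\Omega)$ vector given its first entry. The expansion involves three constants:
$$\kappa=\pi^{-1/2}E\{f_0\,(b^{\mathsf T}x)^2(x^{\mathsf T}\Omega^\circ x)^{1/2}\},\qquad\gamma=E\{\psi(e)^3(b^{\mathsf T}x)^3\},$$
$$\mu=-\gamma/2-E\big[(b^{\mathsf T}x)\{f_0'\,x^{\mathsf T}\Omega^\circ x+\nu f_0\,x^{\mathsf T}\Omega^\circ AB^{-1}x\}\big].$$
Under C1 and C2, $x^{\mathsf T}\Omega^\circ x$ is bounded away from zero, and hence $\kappa>0$.

### 2.2 Coverage of the Percentile Interval

Coverage is determined by the law of $\widehat P=P^*(\theta_1^*>\theta_{01})$, which would be uniform for an exact procedure.

**Theorem 1.** *Under C1–C3, for every $\delta>0$ and uniformly for $z$ in compact sets,*
$$P\{\widehat P\le\Phi(z)\}=\Phi(z)+\frac{\phi(z)}{\sqrt n}\Big\{\kappa z-\mu-\frac{(g_3-2)\gamma}{6}(z^2-1)\Big\}+O(n^{-1+\delta}).\tag{2}$$
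*Consequently,*
$$P(\theta_{01}\in\mathrm{CR}^{\rm Q})=1-\alpha+\frac{2\kappa z_\alpha\phi(z_\alpha)}{\sqrt n}+O(n^{-1+\delta}).\tag{3}$$

The constant $\kappa$ does not involve the law of $G$, so no choice of weights satisfying C3 removes the overcoverage. Exponential weights do remove the skewness term in (2).

The assumption $d\ge2$ cannot be dropped. For a single sample quantile, $\widehat P$ is a function of a binomial count and has atoms of order $n^{-1/2}$. The proof shows that one nuisance coefficient is enough to eliminate such atoms.

### 2.3 A Corrected Interval

Let $\widehat p_i=P^*(y_i<x_i^{\mathsf T}\theta^*)$, and let $\theta^{**}$ be a conditionally independent copy of $\theta^*$. Put
$$\widehat B=n^{-1}\sum_i\{\tau^2(1-\widehat p_i)+(1-\tau)^2\widehat p_i\}x_ix_i^{\mathsf T},$$
$$\widehat\Omega=\frac n2E^*\big\{(\theta^*-\theta^{**})(\theta^*-\theta^{**})^{\mathsf T}I(|\theta^*-\theta^{**}|\le1)\big\}.$$
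The truncation only avoids moment conditions on $y$, and any positive constant may replace 1.

The matrix $\widehat B^{-1/2}(\widehat B^{1/2}\widehat\Omega\widehat B^{1/2})^{1/2}\widehat B^{-1/2}$ estimates $A^{-1}$. Let $\widehat b$ be its first column divided by $\widehat\Omega_{11}^{1/2}$, and form $\widehat\Omega^\circ$ from $\widehat\Omega$ as above. Define
$$\widehat\eta=n^{-1}\sum_{i=1}^n\widehat p_i(1-\widehat p_i)\,(\widehat b^{\mathsf T}x_i)^2\left(\frac{x_i^{\mathsf T}\widehat\Omega^\circ x_i}{x_i^{\mathsf T}\widehat\Omega x_i}\right)^{1/2},\tag{4}$$
with $\widehat\eta=0$ if $\widehat B$ or $\widehat\Omega$ is singular. Only observations whose residuals change sign across the perturbed fits contribute to (4). The corrected interval is
$$\mathrm{CR}^{\rm C}=\big[\widehat q\{\Phi(-\widehat z)\},\ \widehat q\{\Phi(\widehat z)\}\big],\qquad\widehat z=z_\alpha/(1+\widehat\eta).$$
It is always contained in $\mathrm{CR}^{\rm Q}$.

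**Theorem 2.** *Under C1–C3, for every $\delta>0$,*
$$P(\theta_{01}\in\mathrm{CR}^{\rm C})=1-\alpha+O(n^{-1+\delta}).\tag{5}$$
*The length of $\mathrm{CR}^{\rm C}$ is $2z_\alpha\sigma n^{-1/2}\{1+o_P(1)\}$.*

The remainders in (2), (3) and (5) are uniform over all laws of $(y,x)$ that satisfy C1 and C2 with given constants.

### 2.4 Regularized Estimates

Now consider an unpenalized intercept and $p$ candidate covariates with coefficient vector $\beta$. Following Minnier et al. (2010), add the penalty $\sum_jp'_{\lambda_n}(|\widetilde\beta_j^*|)|\beta_j|$ to (1), where the initial estimate $\widetilde\beta^*$ may depend on the same weights. For SCAD, $p'_\lambda$ equals $\lambda$ on $[0,\lambda]$ and vanishes beyond a fixed multiple of $\lambda$. For ALASSO, $p'_\lambda(t)=n^{-1/2}\lambda/t$.

Call a covariate *selected* if its perturbed coefficient is nonzero with $P^*$-probability greater than $1/2$. For a selected covariate, form $\mathrm{CR}^{\rm Q}$ and $\mathrm{CR}^{\rm C}$ from the penalized perturbed fits, using the intercept and the selected covariates in (4). For any other covariate, report $\{0\}$.

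**C4.** For some $K$, the following hold.

(a) There are $p\le n^K$ uniformly bounded covariates, and the target solves the population score equations for all of them and for the intercept.

(b) The support $\mathcal A\ne\emptyset$ of $\beta_0$ and the law of $(y,x_{\mathcal A})$ do not depend on $n$. The submodel consisting of the intercept and $x_{\mathcal A}$ satisfies C1 and C2.

(c) The event $\max_j|\widetilde\beta_j^*-\beta_{0j}|>n^{-1/2}\log n$ has probability $O(n^{-m})$ for every $m$.

(d) The tuning parameter is nonrandom, $\lambda_n\to0$ and $n^{1/2}\lambda_n\ge\log^3n$. For ALASSO, also $n^{1/2}\lambda_n\le\log^Kn$.

If $p$ is fixed and the full model satisfies C1 and C2, the unpenalized perturbed fit satisfies (c), by Lemma 1 below.

**Theorem 3.** *Assume C3 and C4, with either penalty. For each $j\in\mathcal A$, the intervals for $\beta_{0j}$ satisfy (3) and the conclusions of Theorem 2, with $\kappa$ and $\sigma$ computed in the submodel. With probability $1-O(n^{-m})$ for every $m$, all the remaining regions equal $\{0\}$.*

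## 3. EXAMPLE: COMPARING TWO TREATMENT ARMS

Let $x$ consist of a treatment indicator and an intercept, so that $\theta_{01}$ is the difference between two $\tau$th quantiles. Suppose that arm $k\in\{0,1\}$ has probability $a_k$ and outcome density $d_k$ at its quantile. With $v_k=1/(a_kd_k^2)$, direct substitution gives
$$\kappa=\frac{(d_0v_0+d_1v_1)(v_0v_1)^{1/2}}{\{\pi\tau(1-\tau)\}^{1/2}(v_0+v_1)^{3/2}}.$$
When $d_0=d_1$, this equals $\{\pi\tau(1-\tau)\}^{-1/2}$ for every allocation. For medians, the nominal 95% percentile interval then has coverage $0.95+c\,n^{-1/2}+O(n^{-1+\delta})$, where $c\approx0.26$. The corrected interval has error $O(n^{-1+\delta})$ whether or not the densities agree.

More generally, suppose that $e$ is independent of $x$. Let $v$ be the residual from the population regression of $x_1$ on $x_{-1}$, scaled so that $Ev^2=1$, and let $\Sigma=E(x_{-1}x_{-1}^{\mathsf T})$. Then
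$$\kappa=\frac{E\{v^2(x_{-1}^{\mathsf T}\Sigma^{-1}x_{-1})^{1/2}\}}{\{\pi\tau(1-\tau)\}^{1/2}}.$$
The quadratic form has mean $d-1$. The leading error is therefore typically larger for extreme quantiles and for models with more adjustment variables.

## 4. DISCUSSION

The overcoverage has a simple informal explanation. Refitting the nuisance coefficients in each perturbation changes the signs of about $n^{1/2}$ residuals. These changes widen the perturbation distribution, while averaging over them makes its center less variable. Each effect alters a variance by the fraction $\kappa n^{-1/2}$, and both increase coverage. El Karoui and Purdom (2018) found the pairs bootstrap to be conservative when the dimension is proportional to $n$. Theorem 1 identifies a related effect of order $n^{-1/2}$ that is already present with one nuisance coefficient.

The correction is for two-sided intervals. With exponential weights, a corrected one-sided limit retains the term $\mu$, although $\mu=0$ for median regression with conditionally symmetric errors. Condition C3 excludes discrete weights, and the number of active covariates is fixed. Theorem 3 is not uniform over coefficients of order $n^{-1/2}$. Such uniformity is impossible for regions that collapse to $\{0\}$; see Pötscher and Schneider (2010). Finally, the results are asymptotic, and we have not studied their accuracy by simulation.

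## APPENDIX

The Bahadur representation has a remainder of order $n^{-1/4}$, which is too large for our purpose. Instead, we sum the probabilities of the individual vertices at which (1) can be minimized. The vertex condition is due to Koenker and Bassett (1978), and Portnoy (2012) combined it with local limit theory for the unperturbed estimator. We also use the cumulant counting of Janson (1988) and, in Section A.6, a conditioning device from Bickel et al. (1986).

### A.1 Notation and Localization

Put $\epsilon=n^{-1/2}$ and $\ell=\log n$. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. We write $X\prec a_n$, or $X=O_\prec(a_n)$, if $P(|X|>n^\delta a_n)$ is negligible for every $\delta>0$. If $|X|$ and $1/a_n$ are bounded by a power of $n$, this is equivalent to $\|X\|_m=O(n^\delta a_n)$ for all $m$ and $\delta$. Such bounds therefore pass through conditional expectations. We discard events of negligible probability without further comment. Constants $c$ and $C$ may change from line to line, and in Sections A.1–A.7 they depend on the law of the data only through C1 and C2.

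Use local coordinates $h=n^{1/2}(\theta-\theta_0)$ and $r_i=n^{1/2}e_i$, so that $h^*$ minimizes $\epsilon\sum_iG_i\rho(r_i-x_i^{\mathsf T}h)$. Define
$$s_i=\psi(e_i)x_i,\qquad Z=\epsilon\sum_is_i,\qquad Y=\epsilon\sum_i(s_is_i^{\mathsf T}-B),\qquad L=b^{\mathsf T}Z,$$
$$w(x,r;h)=\psi(r-x^{\mathsf T}h)-\psi(r),\qquad w_i(h)=w(x_i,r_i;h).$$
Let $\mathcal B=\{|h|<\ell\}$ and $H=\{h\in\mathcal B:h_1>0\}$. Observation $i$ is *near* if $|r_i|\le C_0\ell$, and *far* otherwise. For far observations, $w_i$ vanishes on $\mathcal B$. By Bernstein's inequality, we may assume that $|Z|$, $|Y|$ and $|\epsilon\sum G_is_i|$ are at most $\ell^{3/4}$. We may also assume that the number and the total weight of the near observations are $O(\ell/\epsilon)$.

**Lemma 1.** *We have $\sup_{\mathcal B}|\epsilon\sum_iG_iw_i(h)x_i+Ah|\prec\epsilon^{1/2}$, and the same holds with $G_i\equiv1$. Outside an event of negligible probability, all minimizers $h^*$ lie in $\mathcal B$.*

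*Proof.* For fixed $h$, the sum has mean $-Ah+O(\epsilon\ell^2)$ and variance $O(\epsilon\ell)$. Apply Bernstein's inequality on a net of mesh $1/n$. Within distance $1/n$ of a net point $h$, the sum changes by at most $C\epsilon\sum_iG_iI(|r_i-x_i^{\mathsf T}h|\le C_0/n)\prec\epsilon$. This proves the first claim.

On the sphere $|h|=\ell/2$, the objective therefore has a subgradient $Ah+O(\ell^{3/4})$, whose inner product with $h$ is positive. Convexity gives the second claim. ∎

Let $\mathcal S$ be generated by the covariates and the signs $\psi(e_i)$. Both $Z$ and $Y$ are $\mathcal S$-measurable. Given $\mathcal S$, the $r_i$ are independent, with densities $\epsilon f_i(r)$ on the near range, where
$$f_i(r)=f(\epsilon r\mid x_i)\,I\{\psi(r)=\psi(e_i)\}/\varpi_i.$$
Here $\varpi_i\ge c$ is the probability of the observed sign given $x_i$. Thus $f_i$ is bounded and $E\{f_i(r)\mid x_i\}=f(\epsilon r\mid x_i)$. Writing $E_x$ for integration over a new covariate vector, we have
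$$\begin{aligned}n^{-1}\sum_ik(x_i,h)f_i(x_i^{\mathsf T}h)&=E_x\{f_0k(x,h)\}+O_\prec(\epsilon),\\ n^{-1}\sum_i\int k_v(x_i,r)f_i(r)\,dr&=E_x\Big\{f_0\int k_v(x,r)\,dr\Big\}+O_\prec(\epsilon).\end{aligned}\tag{A.1}$$

In the first line, $k$ is a bounded function of $x$ and $\psi(x^{\mathsf T}h)$. The bound is uniform in $h\in\mathcal B$ by the Vapnik–Chervonenkis inequality for half-spaces. In the second line, $k_v$ is bounded, supported on the near range, and Lipschitz in $L^1(dr)$ in a finite-dimensional parameter $v$. The bound is uniform over $|v|\le C\ell$ by Hoeffding's inequality on a net.

### A.2 Local Statistics

A *local statistic* is a sum of boundedly many expressions of the form
$$\epsilon^k\sum_{i_1,\dots,i_k\ \mathrm{distinct}}K\{Z,Y;(x_{i_1},r_{i_1}),\dots,(x_{i_k},r_{i_k})\},$$
with $k\ge0$ bounded. The kernel $K$ is nonrandom and vanishes unless all its observations are near. The kernel and each of its derivatives in $(Z,Y)$ are bounded by a constant times a power of $\ell+|Z|+|Y|$.

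Sums and products of local statistics are local, since a repeated index only supplies an extra factor $\epsilon$. The terms that involve $j$ specified observations have total absolute value $O_\prec(\epsilon^j)$, uniformly in those observations.

If an artificial near observation $(x,r)$ is adjoined to the sums with $(Z,Y)$ held fixed, a local statistic $U$ changes by an amount we denote $\epsilon\,\partial U(x,r)$. For given $(x,r)$, the statistic $\partial U(x,r)$ is again local. We call $U$ *centered* if $E(U\mid\mathcal S)\prec\epsilon$.

**Lemma 2.** *Let $U$ be local. Its kernels may also depend on $\mathcal S$-measurable parameters.*

*(a) Given $\mathcal S$, its $m$th cumulant is $O_\prec(\epsilon^{m-1})$. Hence $U-E(U\mid\mathcal S)\prec\epsilon^{1/2}$.*

*(b) $\operatorname{var}(U\mid\mathcal S)=\sum_i\operatorname{var}\{E(U\mid\mathcal S,r_i)\mid\mathcal S\}+O_\prec(\epsilon^2)$.*

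*(c) Let $\epsilon\le u\le1$. If each kernel of order $k$ satisfies $E(|K|\mid\mathcal S)\le\ell^Cu\epsilon^k$ at every tuple, then $U-E(U\mid\mathcal S)\prec(\epsilon u)^{1/2}$.*

*Proof.* Expand the cumulant multilinearly. A joint cumulant of $m$ terms vanishes unless their index tuples form a connected family. If the tuples have total length $k$, such a family has $v\le k-m+1$ distinct indices. Every product of moments in the joint cumulant requires all $v$ observations to be near, and so is at most $\ell^C\epsilon^v$. There are $O(n^v)$ such families, and they contribute $O_\prec(\epsilon^{k-v})$. This proves (a).

For (b), two terms sharing exactly one index have the same covariance as their projections on that index. Terms sharing two or more indices contribute $O_\prec(\epsilon^2)$ to both sides.

For (c), apply the hypothesis to the first kernel in each joint cumulant. The $m$th cumulant becomes $O_\prec(u\epsilon^{m-1})$, which is $O_\prec\{(\epsilon u)^{m/2}\}$ for $m\ge2$. ∎

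### A.3 Representation of the Perturbation Distribution

For a set $J$ of $d$ indices, let $X_J$ have rows $x_j^{\mathsf T}$, $j\in J$, and let $h_J=X_J^{-1}r_J$. Sums involving $h_J$ are restricted to sets for which $X_J$ is invertible and $h_J\in\mathcal B$. All members of such a set are near. Put
$$R_J=Ah_J+\epsilon\sum_{i\notin J}w_i(h_J)x_i,\qquad W_J=\epsilon\sum_{i\notin J}w_i(h_J)x_ix_i^{\mathsf T}.$$
Uniformly in $J$, we have $R_J\prec\epsilon^{1/2}$ and $W_J\prec1$.

Let $q$ be the $N(0,B)$ density, and write $M:\nabla^2=\sum M_{jk}\partial_j\partial_k$. Define
$$\mathcal D_J=\sum_{j\in J}\{\nu-\psi(r_j)\}x_j\cdot\nabla+\tfrac12(Y+\nu W_J):\nabla^2+\tfrac16g_3E(s_1\cdot\nabla)^3,$$
$$Q_J=\Big[\Big\{\sum_{m=0}^3\frac{(R_J\cdot\nabla)^m}{m!}+\epsilon\mathcal D_J(1+R_J\cdot\nabla)\Big\}q\Big](Z-Ah_J),$$
$$\Pi[k]=\epsilon^d\sum_J|\det X_J|\,k(h_J)\,Q_J.$$
If $k$ is nonrandom and bounded on $\mathcal B$ by a power of $\ell$, then $\Pi[k]$ is a local statistic. We abbreviate $\Pi[I_H]$ to $\Pi$.

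**Lemma 3.** *Simultaneously for all measurable $k$ with $|k|\le1$, $E^*k(h^*)=\Pi[k]+O_\prec(\epsilon^2)$. In particular, $\widehat P=\Pi+O_\prec(\epsilon^2)$.*

*Proof.* Near residuals have densities given the covariates. Almost surely, therefore, the observations fitted exactly at any point of $\mathcal B$ have linearly independent covariate vectors. When the set of minimizers lies in $\mathcal B$, each of its extreme points is some $h_J$.

Let $v_i=\psi(r_i-x_i^{\mathsf T}h_J)x_i$ and $V_J=\epsilon\sum_{i\notin J}G_iv_i$. The point $h_J$ is a minimizer if and only if
$$-V_J\in\epsilon\sum_{j\in J}G_j[\tau-1,\tau]x_j.$$
It is the only minimizer if $-V_J$ is interior to this parallelepiped. Given the data, $V_J$ has a density $q_J$ and is independent of the $G_j$, $j\in J$. Hence
$$P^*(h^*=h_J)=\epsilon^d|\det X_J|\,E^*\Big\{\prod_{j\in J}G_j\cdot q_J\Big(-\epsilon\sum_{j\in J}G_ju_jx_j\Big)\Big\},\tag{A.2}$$
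where the $u_j$ are independent and uniform on $[\tau-1,\tau]$.

Since $\psi^2=\nu\psi+\tau(1-\tau)$, the conditional mean and covariance of $V_J$ are
$$m_J=Z-Ah_J+R_J-\epsilon\sum_{j\in J}\psi(r_j)x_j,\qquad B_J=B+\epsilon(Y+\nu W_J)+O(\epsilon^2).$$
By C3 and the concavity of the logarithm, the characteristic function of $V_J$ has modulus at most $(1+c\epsilon^2|t|^2)^{-cn}$. Its integral over $|t|>\ell$ is negligible. Expanding its logarithm on $|t|\le\ell$ and inverting gives, uniformly in $v$,
$$q_J(-v)=\Big[\Big\{1+\frac\epsilon2(Y+\nu W_J):\nabla^2+\frac{\epsilon g_3}6E(s_1\cdot\nabla)^3\Big\}q\Big](m_J+v)+O_\prec(\epsilon^2).$$
Here we used the evenness of $q$ and the fact that the third sample moments of the $v_i$ are within $O_\prec(\epsilon)$ of the third moments of $s_1$.

Insert this in (A.2), expand about $Z-Ah_J$, and use $E(G_j^2u_j)=\nu$. The expectation in (A.2) becomes $Q_J+O_\prec(\epsilon^2)$. There are $O_\prec(\epsilon^{-d})$ sets $J$, so summation and Lemma 1 complete the proof. ∎

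### A.4 Conditional Mean and Variance

Let $Z^\circ=Z-LBb$. Write $\langle\cdot\rangle$ for integration over $h\sim N(A^{-1}Z^\circ,\Omega^\circ)$, which is the $N(A^{-1}Z,\Omega)$ law conditioned on $h_1=0$. Thus
$$\sigma\det A\int_{h_1=0}k(h)q(Z-Ah)\,dh_{-1}=\phi(L)\langle k\rangle.$$
Integrals over $h$ are restricted to $\mathcal B$ where needed. The omitted Gaussian tails and the spherical boundary terms are negligible. Put
$$M(h)=Ah+\epsilon\sum_ix_iE\{w_i(h)\mid\mathcal S\},\qquad K_0(x,r)=\phi(L)(b^{\mathsf T}x)\langle w(x,r;h)\rangle.$$

**Lemma 4.** *(a) Uniformly over $\mathcal S$-measurable $k$ with $|k|\le1$,*
$$E(\Pi[k]\mid\mathcal S)=\det A\int k(h)q(Z-Ah)\,dh+O_\prec(\epsilon).$$

*(b) $E(\Pi\mid\mathcal S)=\Phi(L)+\phi(L)(T_1+T_2+T_3)+O_\prec(\epsilon^2)$, where each $T_j\prec\epsilon$ and*
$$\begin{aligned}T_1&=\langle b^{\mathsf T}M(h)\rangle,\\ T_2&=\frac\epsilon2\big\langle E_x\{f_0(b^{\mathsf T}x)(|x^{\mathsf T}h|-\nu x^{\mathsf T}h)\,x^{\mathsf T}B^{-1}(Ah-Z)\}\big\rangle,\\ T_3&=-\frac\epsilon2L\,b^{\mathsf T}Yb+\frac{\epsilon g_3\gamma}6(L^2-1).\end{aligned}$$

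*(c) Uniformly over near $(x,r)$ with $x$ as in C1, $E\{\partial\Pi(x,r)\mid\mathcal S\}=K_0(x,r)+O_\prec(\epsilon)$.*

*(d) $\operatorname{var}(\Pi\mid\mathcal S)=\epsilon\phi(L)^2\big[\langle E_x\{f_0(b^{\mathsf T}x)^2|x^{\mathsf T}h|\}\rangle-\kappa\big]+O_\prec(\epsilon^2)$.*

*Proof.* Let $\widehat A(h)=n^{-1}\sum_if_i(x_i^{\mathsf T}h)x_ix_i^{\mathsf T}$. By (A.1), $\nabla M=A-\widehat A\prec\epsilon$, and hence $M\prec\epsilon$ on $\mathcal B$.

The substitution $r_J=X_Jh$ turns a conditional expectation of $\epsilon^d\sum_J|\det X_J|(\cdots)$ into an integral over $h$, in which $J$ has weight
$$a_J(h)=n^{-d}(\det X_J)^2\prod_{j\in J}f_j(x_j^{\mathsf T}h).$$
The Cauchy–Binet formula and its derivative with respect to the $f_j$ give, for any numbers $c_j$,
$$\sum_Ja_J=\det\widehat A,\qquad\sum_Ja_J\sum_{j\in J}c_j=n^{-1}\sum_ic_if_i(x_i^{\mathsf T}h)\,x_i^{\mathsf T}\operatorname{adj}(\widehat A)x_i.\tag{A.3}$$

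Given $\mathcal S$ and $h_J=h$, both $R_J$ and $W_J$ are sums of independent terms. By (A.1), their conditional moments satisfy
$$ER_J=M(h)+O_\prec(\epsilon^2),\qquad ER_JR_J^{\mathsf T}=\epsilon E_x(f_0|x^{\mathsf T}h|xx^{\mathsf T})+O_\prec(\epsilon^2),\qquad ER_J^{\otimes3}\prec\epsilon^2,$$
$$EW_J=-E_x\{f_0(x^{\mathsf T}h)xx^{\mathsf T}\}+O_\prec(\epsilon),\qquad E(R_J\otimes W_J)\prec\epsilon.$$
In particular, $Q_J$ has conditional mean $q(Z-Ah)+O_\prec(\epsilon)$, which proves (a).

Retaining the terms of order $\epsilon$, we find that $E(\Pi\mid\mathcal S)$ equals, up to $O_\prec(\epsilon^2)$, $\det A$ times the integral over $H$ of
$$\begin{aligned}&q+\frac\epsilon2Y:\nabla^2q+\frac{\epsilon g_3}6E(s_1\cdot\nabla)^3q\\&+M\cdot\nabla q-\operatorname{tr}(A^{-1}\nabla M)\,q\\&+\frac\epsilon2E_x\Big[f_0\big\{(|x^{\mathsf T}h|-\nu x^{\mathsf T}h)(x\cdot\nabla)^2q+(x^{\mathsf T}A^{-1}x)(\nu-\operatorname{sgn}x^{\mathsf T}h)\,x\cdot\nabla q\big\}\Big].\end{aligned}$$
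Here $q$ and its derivatives are evaluated at $Z-Ah$. Differentiating $\det A\int_{h_1>0}q(Z-Ah)\,dh=\Phi(L)$ in $Z$ shows that the first line gives $\Phi(L)+\phi(L)T_3$.

The other two lines are divergences. For a vector $x$, a Lipschitz function $k(h)$, and $\chi$ equal to $q$ or one of its derivatives at $Z-Ah$,
$$\int_{h_1>0}\{k\,x\cdot\nabla\chi-(A^{-1}x\cdot\nabla k)\chi\}\,dh=\sigma(b^{\mathsf T}x)\int_{h_1=0}k\chi\,dh_{-1},\tag{A.4}$$
because the integrand on the left is $\operatorname{div}_h(-A^{-1}x\,k\chi)$. Applied to the components of $M$, this gives $\phi(L)T_1$. Applied with $k=|x^{\mathsf T}h|-\nu x^{\mathsf T}h$ and $\chi=x\cdot\nabla q$, it gives $\phi(L)T_2$. This proves (b).

For (c), the artificial observation has two effects. First, it changes each existing $Q_J$ by
$$\epsilon\,w(x,r;h_J)\,x\cdot\nabla(1+R_J\cdot\nabla)q+O_\prec(\epsilon^2).$$
Second, it creates new vertices on the hyperplane $x^{\mathsf T}h=r$. By the same substitution and Cauchy–Binet, their weight in $\partial\Pi$ per unit surface area is $x^{\mathsf T}\operatorname{adj}(\widehat A)x/|x|$. Up to $O_\prec(\epsilon)$, the conditional mean of $\partial\Pi(x,r)$ is therefore
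$$\det A\Big\{\int_Hw\,x\cdot\nabla q\,dh+\frac{x^{\mathsf T}A^{-1}x}{|x|}\int_{H\cap\{x^{\mathsf T}h=r\}}q\,dS\Big\}.$$
This is $\det A$ times the left side of (A.4) for the step function $k=w$, whose jump supplies the surface integral. Applying the divergence theorem on each side of the hyperplane gives $K_0(x,r)$.

For (d), part (c) shows that $E(\Pi\mid\mathcal S,r_i)$ is an $\mathcal S$-measurable quantity plus $\epsilon I(i\text{ near})\{K_0(x_i,r_i)+O_\prec(\epsilon)\}$. By Lemma 2(b) and (A.1),
$$\operatorname{var}(\Pi\mid\mathcal S)=\epsilon E_x\Big\{f_0\int K_0(x,r)^2dr\Big\}+O_\prec(\epsilon^2).$$
Now
$$\int w(x,r;h)w(x,r;h')\,dr=\tfrac12\{|x^{\mathsf T}h|+|x^{\mathsf T}h'|-|x^{\mathsf T}(h-h')|\}.$$
For independent $h$ and $h'$ drawn from $\langle\cdot\rangle$, the mean of $\frac12|x^{\mathsf T}(h-h')|$ is $(x^{\mathsf T}\Omega^\circ x/\pi)^{1/2}$. This proves (d). ∎

### A.5 Expansion for Smooth Test Functions

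To treat both intervals together, let $F=\Pi+\epsilon U$, where $U$ is any centered local statistic. Define $\Psi_n$ on $(0,1)$ by letting $\Psi_n\{\Phi(z)\}$ be the right side of (2) without its remainder.

**Lemma 5.** *If $g$ is smooth and $g'$ is supported in a fixed compact subset of $(0,1)$, then for every $\delta>0$,*
$$Eg(F)=\int g\,d\Psi_n+O(n^{-1+\delta}\|g\|_{C^7}).$$

*Proof.* By Lemma 2(a), parts (b) and (d) of Lemma 4 hold for $F$ as well. The conditional third and fourth moments of $F-\Phi(L)$ are $O_\prec(\epsilon^2)$. Put $m=g\circ\Phi$, so that $g'(\Phi)\phi=m'$ and $g''(\Phi)\phi^2=m''+Lm'$, with all functions evaluated at $L$. Up to the stated error, Taylor's theorem gives
$$Eg(F)=Em+E\{m'(T_1+T_2+T_3)\}+\frac\epsilon2E\Big((m''+Lm')\big[\langle E_x\{f_0(b^{\mathsf T}x)^2|x^{\mathsf T}h|\}\rangle-\kappa\big]\Big).\tag{A.5}$$

We use three elementary facts about sums of bounded independent variables.

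1. Lindeberg replacement changes the mean of a smooth function of $Z$ by $O(\epsilon)$ when $Z$ is replaced by a $N(0,B)$ vector.
2. Carrying that replacement one term further gives $Em(L)=Em(N)+\epsilon\gamma Em'''(N)/6+O(\epsilon^2\|m\|_{C^6})$, where $N$ is standard normal.
3. Let $t_i$ be a common function of observation $i$, with mean zero and $|t_i|\le\ell^C\epsilon^2$. For smooth $\chi$, expansion about $Z-\epsilon s_i$ gives
$$E\Big\{\chi(Z)\sum_it_i\Big\}=n\epsilon\,E\{\nabla\chi(Z)\}^{\mathsf T}E(s_1t_1)+O(\ell^C\epsilon^2\|\chi\|_{C^2}).\tag{A.6}$$

Apply (A.6) to $\epsilon Y$ and, for each fixed $h$, to $M(h)-EM(h)$. By C2,
$$EM(h)=-\frac\epsilon2E_x\{f_0'(x^{\mathsf T}h)^2x\}+O_\prec(\epsilon^2),$$
$$E\{w_1(h)s_1x_1^{\mathsf T}\}=-\frac\epsilon2E_x\{f_0(|x^{\mathsf T}h|+\nu x^{\mathsf T}h)xx^{\mathsf T}\}+O_\prec(\epsilon^2).$$
Every term of (A.5) other than $Em$ is then $\epsilon$ times the mean of a smooth function of $Z$, so we may take $Z$ to be Gaussian in it.

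In that case $h=A^{-1}(Z^\circ+V)$, where $L$, $Z^\circ$ and $V$ are independent, and the last two are $N(0,A\Omega^\circ A)$. In particular, $h\sim N(0,2\Omega^\circ)$ is independent of $L$, and $B^{-1}(Ah-Z)=B^{-1}V-Lb$. Put
$$\Gamma=E\{f_0(b^{\mathsf T}x)^2|x^{\mathsf T}h|\},$$
$$\Lambda=E\{f_0(b^{\mathsf T}x)(x^{\mathsf T}h)(x^{\mathsf T}B^{-1}V)\}=E\{f_0(b^{\mathsf T}x)x^{\mathsf T}\Omega^\circ AB^{-1}x\}.$$

For $T_1$, the function $\chi$ in (A.6) is $m'(L)$ times the density of $\langle\cdot\rangle$ at $h$. Its gradient is that density times $m''b+m'B^{-1}V$. Terms that are odd in $(h,V)$ have mean zero. Up to the stated error, we obtain
$$\begin{aligned}E(m'T_1)&=-\epsilon E\{f_0'(b^{\mathsf T}x)x^{\mathsf T}\Omega^\circ x\}\,Em'-\tfrac\epsilon2\Gamma Em''-\tfrac\epsilon2\nu\Lambda Em',\\E(m'T_2)&=-\tfrac\epsilon2\Gamma E(Lm')-\tfrac\epsilon2\nu\Lambda Em',\\E(m'T_3)&=\epsilon\gamma E\big[m'\{-L^2/2+g_3(L^2-1)/6\}\big].\end{aligned}$$
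The last term of (A.5) is $\frac\epsilon2(\Gamma-\kappa)E(m''+Lm')$, so $\Gamma$ cancels. Using the Gaussian identities $Em''=E(Lm')$ and $Em'''=E\{(L^2-1)m'\}$, the total is
$$Em(N)+\epsilon E\Big[m'(N)\Big\{\mu+\frac{(g_3-2)\gamma}6(N^2-1)-\kappa N\Big\}\Big].$$
Integration by parts identifies this with $\int g\,d\Psi_n$. ∎

### A.6 Decay of the Characteristic Function

The next lemma replaces the usual Cramér condition.

**Lemma 6.** *Let $\chi$ be smooth with compact support in $(0,1)$, and let $0<\delta<1/4$. Then $E\{\chi(F)e^{itF}\}=O(n^{-2})$ uniformly for $n^\delta\le|t|\le n^{1-\delta}$.*

*Proof.* Since $F=\Phi(L)+O_\prec(\epsilon^{1/2})$, only a bounded range of $L$ contributes. In each of two frequency ranges, we condition so that $k$ independent variables $D_j$ remain free, and show that
$$\chi(F)e^{itF}=\mathcal P\prod_{j=1}^ke^{it\epsilon K_j(D_j)}+O_\prec(n^{-3}).\tag{A.7}$$
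Here $\mathcal P$ is a sum of at most $n^C$ terms, each bounded by $n^C$ and each involving at most $C$ free variables. In the conditional mean of any one term, at least $k-C$ factors $Ee^{it\epsilon K_j(D_j)}$ separate. It suffices to show that their product is negligible.

*Range 1: $n^\delta\le|t|\le c_1n^{1/2}$, for a small constant $c_1$.* Let $k=\lceil n^{1+\delta/2}/t^2\rceil$. Condition on the set of near indices and on all observations except the first $k$ far ones. The free observations enter $F$ only through $(Z,Y)=\Xi+\xi$, where $\xi$ is their centered contribution. We have
$$\xi\prec n^{\delta/4}/|t|,\qquad|t||\xi|^2\prec n^{-\delta/2}.$$
All derivatives of $F$ in $(Z,Y)$ are $O_\prec(1)$. Taylor expansion to a sufficiently high fixed order gives (A.7), with exponent $it\nabla F(\Xi)\cdot\xi$.

Next, $\nabla_YF\prec\epsilon$. By (A.3) and Lemma 2(a),
$$\nabla_ZF=\epsilon^d\sum_J|\det X_J|I_H(h_J)\nabla q(Z-Ah_J)+O_\prec(\epsilon^{1/2})=\phi(L)b+O_\prec(\epsilon^{1/2}).$$
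The same relations hold at $\Xi$ with error $o(1)$. Thus the $K_j(D_j)$ are bounded, with variances bounded away from zero. For small $c_1$, each separate factor has modulus at most $\exp(-ct^2/n)$. Their product is at most $\exp(-cn^{\delta/2})$.

*Range 2: $c_1n^{1/2}\le|t|\le n^{1-\delta}$.* Let $m_i=x_i^{\mathsf T}A^{-1}Z^\circ$. Define the window $\mathcal W_i$ to be $(m_i,m_i+1)$ if $m_i\ge0$, and $(m_i-1,m_i)$ otherwise. Call $i$ *movable* if $|b^{\mathsf T}x_i|\ge c$ and $r_i\in\mathcal W_i$.

By the Vapnik–Chervonenkis inequality, at least $cn$ indices have $|b^{\mathsf T}x_i|\ge c$ and a residual with the same sign as their window. Given $\mathcal S$, each of them is movable with probability at least $c\epsilon$. Hence there are at least $cn^{1/2}$ movable indices. Let $\mathcal I$ consist of the first $k=\lfloor n^{\delta/4}\rfloor$ of them. Condition on $\mathcal S$, on the set of movable indices, and on all residuals outside $\mathcal I$. The free residuals are independent, with densities $1+O(\epsilon)$ on their windows.

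Grouping terms by the number of free indices they contain gives
$$F=F_0+\epsilon\sum_{j\in\mathcal I}K_j(r_j)+F_2,\qquad|t|F_2\prec|t|\epsilon^2k^2\le n^{-\delta/2}.$$
Expanding $e^{itF_2}$ about zero and $\chi$ about $F_0$ gives (A.7). Moreover,
$$\sup_r|K_j(r)-\partial\Pi(x_j,r)|\prec\epsilon k.\tag{A.8}$$

We claim that, for $\epsilon\le u\le1/2$ and $r,r+u\in\mathcal W_j$,
$$\partial\Pi(x_j,r+u)-\partial\Pi(x_j,r)=K_0(x_j,r+u)-K_0(x_j,r)+O_\prec\{(\epsilon u)^{1/2}\},\tag{A.9}$$
with moment bounds uniform in $j\le n$, $r$ and $u$. For this claim we condition only on $\mathcal S$. Lemma 4(c) gives the conditional mean, so it remains to verify the hypothesis of Lemma 2(c). Each kernel of $\Pi$ is a product of $|\det X_J|$, the indicator $I_H(h_J)$, a smooth function of $h_J$, and some factors $w_i(h_J)$. There are two cases.

* *The artificial observation is outside $J$.* The kernel changes only if $x_j^{\mathsf T}h_J\in[r,r+u]$ and $h_J\in\mathcal B$. This has conditional probability at most $\ell^Cu\epsilon^d$.
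* *The artificial observation is in $J$.* The vertex moves a distance $\Delta\le Cu/|\det X_J|$. If both positions lie in $H$, the smooth factor changes by at most $\ell^C\Delta$, and each $w_i$ changes with conditional probability at most $C\epsilon\Delta$. If exactly one position lies in $H$, it is within $\Delta$ of the boundary of $H$. On its hyperplane, that position has density at most $C\epsilon^{d-1}$. The hyperplane makes an angle at least $c$ with $\{h_1=0\}$, by C1, and passes within $O(\ell^{3/4})$ of the origin. Its relevant part therefore has area at most $\ell^C\Delta$. In each instance, multiplication by $|\det X_J|$ turns $\Delta$ into $Cu$.

Every other index of the kernel is near with conditional probability $O(\epsilon\ell)$. The hypothesis of Lemma 2(c) follows, and so does (A.9).

On $\mathcal W_j$, the derivative of $K_0(x_j,\cdot)$ is $\phi(L)b^{\mathsf T}x_j$ times the $N(m_j,x_j^{\mathsf T}\Omega^\circ x_j)$ density. For $j\in\mathcal I$, it has constant sign and absolute value between two positive constants. Put $s=|t|\epsilon$ and $u=c_2/s$, with $c_2$ small. Then $\epsilon\le u\le1/2$ for large $n$, and
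$$c\le s|K_0(x_j,r+u)-K_0(x_j,r)|\le1.$$
By (A.8) and (A.9), replacing $K_0(x_j,\cdot)$ by $K_j$ changes this phase difference by an amount whose absolute integral over $r$ is $O_\prec(n^{-\delta/2})$.

Cover at least half of $\mathcal W_j$ by disjoint intervals of length $2u$, and pair $r$ with $r+u$ in each. The cancellation within pairs gives $|Ee^{it\epsilon K_j(r_j)}|\le1-c$. The product of $k-C$ such factors is negligible. ∎

### A.7 Justification of the Two Intervals

*Proof of Theorem 1.* We first show that, for every $F$ as in Section A.5, every $\delta>0$, and uniformly for $u$ in a compact subset of $(0,1)$,
$$P(F\le u)=\Psi_n(u)+O(n^{-1+\delta}).\tag{A.10}$$
Choose $\chi\ge0$ as in Lemma 6, equal to one on an open interval containing that subset. Compare the measures $\chi(v)P(F\in dv)$ and $\chi(v)\,d\Psi_n(v)$. By Lemma 5, their Fourier transforms differ by $O_\prec(\epsilon^2)(1+|t|)^7$. Rescale the second measure by a factor $1+O_\prec(\epsilon^2)$ so that the masses agree. The difference is then also $O(|t|)$.

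For $n^\delta\le|t|\le n^{1-\delta}$, both transforms are $O(n^{-2})$, by Lemma 6 and by the smoothness of $\chi\Psi_n'$. Esseen's inequality (Feller 1971, Section XVI.3) bounds the distance between the two distribution functions by a constant times
$$\int_{|t|\le T}\frac{|\text{difference of transforms}|}{|t|}\,dt+\frac{\sup|\chi\Psi_n'|}{T}.$$
With $T=n^{1-\delta}$, this is $O(n^{-1+8\delta})$. The remaining function $\{1-\chi(v)\}I(v\le u)$ is smooth and is covered by Lemma 5. Since $\delta$ is arbitrary, (A.10) follows.

Take $U=0$. Lemma 3 and the local Lipschitz continuity of $\Psi_n$ give (2). Almost surely, no $h_J\in\mathcal B$ has first coordinate zero, so the perturbation mass at $\theta_{01}$ is negligible. Coverage is thus the event $\alpha/2\le\widehat P\le1-\alpha/2$, up to negligible changes in the thresholds. Subtracting (2) at $-z_\alpha$ from (2) at $z_\alpha$ gives (3). ∎

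*Proof of Theorem 2.* We show that
$$n^{1/2}\widehat\eta=\kappa+U+O_\prec(\epsilon)\tag{A.11}$$
for a centered local statistic $U$.

For far observations, $\widehat p_i$ differs negligibly from $I(e_i<0)$. They may therefore be dropped from (4), and $\widehat B=B+O_\prec(\epsilon)$. By Lemmas 2(a), 3 and 4(a),
$$\widehat\Omega=\Omega+U_1+O_\prec(\epsilon^2),\qquad U_1=\Pi[hh^{\mathsf T}]-\Pi[h]\Pi[h]^{\mathsf T}-\Omega,$$
and $U_1$ is centered.

For near $i$, put $t_i=(x_i^{\mathsf T}A^{-1}Z-r_i)/(x_i^{\mathsf T}\Omega x_i)^{1/2}$. Let $U_{2i}$ be $\Pi[I(x_i^{\mathsf T}h>r_i)]-\Phi(t_i)$, with index $i$ deleted from the sums defining $\Pi$. Then $\widehat p_i=\Phi(t_i)+U_{2i}+O_\prec(\epsilon)$. Uniformly in $i$, we also have $U_{2i}\prec\epsilon^{1/2}$ and $E(U_{2i}\mid\mathcal S,r_i)\prec\epsilon$.

The coefficient of $\widehat p_i(1-\widehat p_i)$ in (4) is, by C1, a smooth function of $(\widehat\Omega,\widehat B)$ near $(\Omega,B)$, uniformly in $x_i$. Let $\zeta_i$ be its value there and $\dot\zeta_i$ its derivative in $\Omega$. Taylor expansion gives
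$$n^{1/2}\widehat\eta=\epsilon\sum_{i\ \rm near}\Big[\Phi(t_i)\Phi(-t_i)(\zeta_i+\dot\zeta_i\cdot U_1)+\zeta_i\{1-2\Phi(t_i)\}U_{2i}\Big]+O_\prec(\epsilon).$$
The sum is a local statistic. Its terms containing $U_1$ or $U_{2i}$ have total conditional mean $O_\prec(\epsilon)$, by Lemma 2(a) and the preceding bounds. The remaining term has conditional mean $\kappa+O_\prec(\epsilon)$, by (A.1) and $\int\Phi(t)\Phi(-t)\,dt=\pi^{-1/2}$. This proves (A.11).

For $z=\pm z_\alpha$, the event $\widehat P\le\Phi\{z/(1+\widehat\eta)\}$ can now be written as
$$\Pi+\epsilon z\phi(z)U\le\Phi(z-\epsilon\kappa z)+O_\prec(\epsilon^2).$$
By (A.10), its probability is
$$\Phi(z)-\epsilon\phi(z)\{\mu+(g_3-2)\gamma(z^2-1)/6\}+O(n^{-1+\delta}).$$
The middle term is even in $z$, so subtraction gives (5).

Finally, Lemmas 2–4 give $P^*\{h_1^*\le\sigma(L+v)\}\to\Phi(v)$ in probability for each $v$. Since $\widehat\eta\to0$ in probability, the statement about length follows. ∎

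### A.8 Justification for the Regularized Estimates

*Proof of Theorem 3.* First restrict the fit to the intercept and $\mathcal A$. In local coordinates, and for large $n$, the penalty on $\mathcal B$ is a constant plus $t^{*\mathsf T}h$. For SCAD, $t^*=0$. For ALASSO, the intercept entry is zero and
$$t_j^*=\lambda_n\operatorname{sgn}(\beta_{0j})/|\widetilde\beta_j^*|=t_j+O_\prec(\epsilon^2),\qquad t_j=\lambda_n/\beta_{0j}=O(\epsilon\ell^K).$$
The proof of Lemma 1 applies simultaneously to all linear terms of norm at most one. The restricted minimizers therefore lie in $\mathcal B$.

At such a minimizer, the subgradient of the loss in a coordinate $j\notin\mathcal A$ has absolute value at most
$$\Big|\epsilon\sum_iG_ix_{ij}\psi(e_i)\Big|+C\epsilon\sum_{i\ \rm near}G_i=O(\ell),$$
uniformly in $j$, by Bernstein's inequality. The local penalty on that coordinate has slope at least $\ell^2$. The optimality inequalities are strict, so the full and restricted problems have the same minimizers. Hence the selected set is $\mathcal A$ outside an event of negligible probability. This proves the last assertion of the theorem and completes the proof for SCAD.

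For ALASSO, first replace $t^*$ by the nonrandom vector $t$. This subtracts $t$ from $m_J$, and so adds $-n^{1/2}t\cdot\nabla$ to $\mathcal D_J$. In Lemmas 4–6, its only effect is to add $-\phi(L)b^{\mathsf T}t$ to the mean in Lemma 4(b). Thus Section A.7 holds with $\mu$ replaced by $\mu-n^{1/2}b^{\mathsf T}t$. That term cancels in (3) and (5).

It remains to restore $t^*$, which depends on the weights. Let
$$V=\epsilon\sum_{i\ \rm far}G_is_i,\qquad\mathcal L(h)=\epsilon\sum_{i\ \rm near}G_i\rho(r_i-x_i^{\mathsf T}h).$$
A point $h\in\mathcal B$ is a minimizer for the linear term $t$ exactly when $V-t$ belongs to the subdifferential of $\mathcal L$ at $h$. Given the data and the near weights, $V$ has a bounded density, by the Fourier bound in Lemma 3. Fix $\delta\in(0,1/2)$ and put $\Delta=n^\delta\epsilon^2$. We may assume that $|t^*-t|\le\Delta$.

If the minimizers for $t$ and $t^*$ differ, then $V-t$ lies within $\Delta$ of the boundary of the subdifferential at some $h_J$. There are $O_\prec(\epsilon^{-d})$ of these parallelepipeds, with edges of length $O_\prec(\epsilon)$. The event has $P^*$-probability $O_\prec(\Delta/\epsilon)$. Since $\delta$ is arbitrary, the two perturbation laws are within $O_\prec(\epsilon)$ in total variation. Both are concentrated on $\mathcal B$, so (A.11) is unchanged.

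Suppose next that the first coordinates of the two minimizers are not both positive or both negative. The minimizer sets along the segment from $t$ to $t^*$ are compact and convex, and they vary upper semicontinuously. One of them therefore meets $\{h_1=0\}$. The near hyperplanes cut $\{h_1=0\}$ into $O_\prec(\epsilon^{-(d-1)})$ faces. On each face, the subdifferential of $\mathcal L$ is a fixed parallelepiped with at most $d-1$ generators, and its $\Delta$-neighborhood has volume $O_\prec(\epsilon^{d-1}\Delta)$. The event thus has $P^*$-probability $O_\prec(\Delta)$.

Again $\delta$ is arbitrary, so $\widehat P$ and the mass at the true value change by only $O_\prec(\epsilon^2)$. The conclusions of Section A.7 are unaffected. ∎
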